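\documentclass[sts]{imsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\mathrm{d_H}}
\newcommand{\BH}{B_{\mathsf H}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\mis}{\mathrm{mis}}
\newcommand{\cT}{\mathcal T}

\begin{document}

\begin{frontmatter}

\title{Propose, Test, Release with an inexact test: What a breakdown point can certify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{PTR with an inexact test}

\begin{abstract}
The ``propose, test, release'' mechanism of Avella-Medina and Brunel relies on the threshold breakdown point of an estimator, the number of records that must be altered to move it by more than $\eta$. We show that this mechanism is not differentially private, even for the median. We then ask how accurate any $(\varepsilon,\delta)$-private mechanism can be if it knows the estimator only through its values and breakdown points. Let $\kappa=(\log 2)/\varepsilon$. In dimension $d$, with one evaluation at the data, the best error at confidence $1-\tau$ grows like $\eta\tau^{-\kappa}$ if $\varepsilon>d\log 2$, and like $\eta(\tau\delta)^{-\kappa}$ if $\varepsilon<d\log2$. These exponents are exact. Outside a discrete set of values of $\varepsilon$, we also find the exact exponent for every polynomial budget of adaptive, randomized evaluations. At fixed confidence, polynomially many evaluations give error $O(\eta)$. At high confidence, no polynomial budget avoids polynomial tails. The results extend to mechanisms that are given a constant factor approximation of the sensitivity.
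\end{abstract}

\begin{keyword}
\kwd{Differential privacy}
\kwd{Propose-test-release}
\kwd{Breakdown point}
\kwd{Approximate sensitivity}
\kwd{Query complexity}
\end{keyword}

\end{frontmatter}

\section{Introduction}

Differential privacy \cite{DMNS} requires the law of a published statistic to change little when one record is replaced. The requirement covers every data set, including unusual ones on which a good estimator is very unstable. The ``propose, test, release'' (PTR) approach of \cite{DL} keeps such data sets from dictating the noise level. The analyst proposes a bound $\eta$ on the sensitivity, a private test checks that the bound holds with some margin, and the estimator is published with noise proportional to $\eta$.

This idea underlies many private versions of robust estimators \cite{BGSUZ,LKO,AUZ}. Their tests use a score of sensitivity one, typically the exact distance to an unsafe data set, which can be hard to compute. Another line of work only evaluates the estimator on modified data sets \cite{KL,LRSS,SS,AAS}. This is expensive. For an estimator that tolerates $k$ changes among $n$ records, the number of evaluations is roughly $n/k$ raised to a power of order $\log(1/\delta)/\varepsilon$, and lower bounds of this form are proved in \cite{LRSS,SS}.

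We consider the situation between these two. The analyst can measure how stable the estimator is around any given data set, up to a constant factor, but has no score of sensitivity one. We determine how much privacy and accuracy such measurements can deliver.

\subsection{Motivation}

Avella-Medina and Brunel \cite{AB} base their version of PTR on the statistic
\begin{equation}\label{eq:A}
\hat A_\eta(x)=\min\{h\ge0:\ \exists x',\ \dist(x,x')\le h,\ \|\hat\theta(x')-\hat\theta(x)\|>\eta\},
\end{equation}
where $\dist$ is the Hamming distance. This \emph{threshold breakdown point} has since been studied as a measure of robustness in its own right \cite{KA}. The mechanism is attractive because it is generic: a single evaluation of \eqref{eq:A} is meant to privatize any estimator, with a sub-Gaussian error proportional to $\eta$.

Its privacy proof uses the claim that $\hat A_\eta$ has sensitivity one. The claim is false, and so are the resulting privacy statements (Theorem~\ref{thm:counter} below). The distances in \eqref{eq:A} are measured from $\hat\theta(x)$, which moves with $x$. A set of radius $\eta$ around one of its points can have radius $2\eta$ around another.

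One might expect to repair this at the cost of a factor $2$. For the median, the formula of the estimator does suggest an easy repair. The question we ask is whether the generic guarantee survives: \emph{if we can compute an estimator and its threshold breakdown points, how accurately can we release it?} The same question arises whenever sensitivities come from an approximation algorithm. Existing transformations of approximation algorithms into private ones, such as \cite{BGMZ}, concern the value of a function of small global sensitivity and assume that the approximation ratio can be tuned. Here the ratio is fixed, and the global sensitivity may be infinite.

\subsection{Our contributions}

Let $\kappa=(\log2)/\varepsilon$, let the estimator take values in a normed space of dimension $d$, and suppose that accuracy is required when $\hat A_\eta(x)>k$. We regard $\varepsilon$ and $d$ as fixed.

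\begin{itemize}
\item We find the optimal repair with one evaluation at the data. At confidence $1-\tau$, its error is about $\eta\tau^{-\kappa}$ when $\varepsilon>d\log2$. It jumps to about $\eta(\tau\delta)^{-\kappa}$ when $\varepsilon<d\log 2$. No choice of noise, of test or of randomized threshold improves these exponents.

\item We show that, at fixed confidence, error $O(\eta)$ is attainable with $O(((n/k)\log(1/\delta))^{\lfloor d\kappa\rfloor})$ evaluations. The exponent does not grow with $\log(1/\delta)$, as it must for methods that only see the values of the estimator. When $d\kappa$ is not an integer, the exponent $\lfloor d\kappa\rfloor$ is optimal.

\item When $d\kappa$ is not an integer, we obtain the exact exponent of the optimal error for every polynomial bound on the expected number of evaluations. The lower bound allows adaptive evaluations at arbitrary data sets. It shows that polynomial tails persist under every such bound.
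\end{itemize}

All three results also hold, with $\kappa=(\log C)/\varepsilon$, for mechanisms that must work with an arbitrary $C$-approximation of the sensitivity.

\section{Preliminaries}

\subsection{Definitions}

Fix a norm on $\R^d$, integers $1\le k<n$ and a threshold $\eta>0$, and put $N=n/k$. Data sets are vectors in $\R^n$. We write $\BH(x,h)$ for the Hamming ball of radius $h$, and call $x,x'$ neighbors if $\dist(x,x')\le1$. The output $\perp$ means ``no reply''. We agree that $v+\perp=\perp$ and $\min\emptyset=\infty$.

\begin{definition}
A random function $\tilde\theta$ with values in $\R^d\cup\{\perp\}$ is $(\varepsilon,\delta)$-differentially private if $\PP[\tilde\theta(x)\in E]\le e^\varepsilon\PP[\tilde\theta(x')\in E]+\delta$ for all neighbors $x,x'$ and all Borel sets $E$.
\end{definition}

For an estimator $\hat\theta:\R^n\to\R^d$ and $1\le h\le n$, define the radius and the oscillation
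$$\omega(x,h)=\sup_{y\in\BH(x,h)}\|\hat\theta(y)-\hat\theta(x)\|,\qquad
\osc(x,h)=\sup_{y,y'\in\BH(x,h)}\|\hat\theta(y)-\hat\theta(y')\|.$$
We have $\hat A_t(x)>h$ if and only if $\omega(x,h)\le t$. Thus knowing $\omega(x,\cdot)$ amounts to knowing the breakdown points of $x$ at all thresholds.

\begin{definition}
Let $C>1$. A certificate of ratio $C$ for $\hat\theta$ is a function $\rho(x,h)\in[0,\infty]$ such that $\rho\le\osc\le C\rho$ everywhere.
\end{definition}

The radius $\omega$ is a certificate of ratio $2$. We treat two settings together. In the \emph{breakdown setting}, the admissible pairs are $(\hat\theta,\omega)$, and $C=2$. In the \emph{certificate setting}, every pair $(\hat\theta,\rho)$ of ratio $C$ is admissible. In both, we put
$$\kappa=\frac{\log C}{\varepsilon}.$$

\begin{definition}
An evaluation at $y\in\R^n$ returns $\hat\theta(y)$ and the whole function $\rho(y,\cdot)$. A scheme is a randomized algorithm that receives $x$, makes finitely many evaluations, possibly adaptively, and outputs $\tilde\theta(x)\in\R^d\cup\{\perp\}$. Its decisions are Borel functions of $x$, of its random seed and of the answers received.
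\begin{enumerate}
\item It is $(\varepsilon,\delta)$-private if $\tilde\theta$ is $(\varepsilon,\delta)$-differentially private for every admissible pair.
\item It has inflation $\Lambda\ge1$ at level $\tau$ if, for every admissible pair and every $x$ with $\hat A_\eta(x)>k$, with probability at least $1-\tau$ it replies and $\|\tilde\theta(x)-\hat\theta(x)\|\le\Lambda\eta$.
\item Its cost is the supremum, over admissible pairs and inputs, of the expected number of evaluations.
\end{enumerate}
\end{definition}

A scheme may depend on all the numerical parameters. If the data $X$ are random and $\PP[\hat A_\eta(X)\le k]\le\tau$, then for any target $\theta$ we get $\|\tilde\theta-\theta\|\le\|\hat\theta-\theta\|+\Lambda\eta$ with probability at least $1-2\tau$. This is the form of the guarantees in \cite{AB}.

We assume throughout that $0<\delta\le\tau\le1/4$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend on $\varepsilon,C,d$ and on the other parameters held fixed in each statement, but never on $n,k,\eta,\tau,\delta$.

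\subsection{The original mechanism}

The mechanism of \cite{AB} outputs $\perp$ exactly when
$$\hat A_\eta(x)+\frac{a_\delta}{\varepsilon}Z_1\le1+\frac{b_\delta}{\varepsilon},$$
where $Z_1$ is a standard Laplace or Gaussian variable and $a_\delta,b_\delta>0$ depend only on $\delta$.

\begin{theorem}\label{thm:counter}
Fix the parameters of either version of this mechanism, and apply it to the empirical median. For any $\varepsilon_0<\infty$ and $\delta_0<1/2$, it fails to be $(\varepsilon_0,\delta_0)$-differentially private for all large $n$.
\end{theorem}

The problem disappears if the oscillation is known exactly. Indeed, $\min\{h:\osc(x,h)>\eta\}$ has sensitivity one, because $\BH(x',h)\subseteq\BH(x,h+1)$ for neighbors. For the median $x_{(\ell)}$ and $h<\ell$, the oscillation is $x_{(\ell+h)}-x_{(\ell-h)}$. This is the quantity that the statistical analysis in \cite{AB} controls, so the application to the median can be rescued. Our subject is the general mechanism.

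\section{PTR with an inexact test}

Between neighbors, a certificate can jump by a factor $C$. Our test spreads each such jump over several changes of the data, by also examining data sets in which a few groups of records are erased. The noise is then matched to the resulting score.

\subsection{The test}

Split $\{0,\dots,m-1\}$ into consecutive blocks of lengths $s_0,s_1,\dots\ge1$, so that block $j$ starts at $m_j=s_0+\dots+s_{j-1}$. Assume $k\ge2m$ and set
$$g=\lfloor k/(2m)\rfloor,\qquad k_j=k-g(2m_j+s_j),\qquad \eta_j=2C^j\eta.$$
Partition the $n$ positions into $\lceil n/g\rceil$ fixed groups of size at most $g$. For a set $S$ of groups, let $x^S$ be $x$ with the entries in these groups replaced by $0$.

For $i=m_j+t$ with $0\le t<s_j$, let $\cT_i$ be the set of all $x$ for which there is a set $T$ of at most $t$ groups such that
\begin{equation}\label{eq:test}
\rho(x^S,k_j)\le\eta_j\quad\text{for all } S\supseteq T \text{ with } |S|\le s_j-1.
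\end{equation}
For instance, in the breakdown setting with blocks of length one, $x\in\cT_j$ simply means $\hat A_{2^{j+1}\eta}(x)>k_j$.

\begin{lemma}\label{lem:test}
Let $i$ belong to block $j$.
\begin{enumerate}
\item If $\hat A_\eta(x)>k$, then $x\in\cT_0$.
\item If $x\in\cT_i$ and $\dist(x,x')\le1$, then $\|\hat\theta(x)-\hat\theta(x')\|\le C\eta_j$. Moreover, $x'\in\cT_{i+1}$ if $i+1<m$.
\item Membership in $\cT_i$ can be decided with at most $(6mN)^{s_j-1}$ evaluations.
\end{enumerate}
\end{lemma}

Within one block, \eqref{eq:test} counts the erasures needed to remove all evidence of instability. Counts of this kind appear in \cite{FDY,KL,LRSS}, and the closest is the hitting set statistic of \cite{SS}. What the certificate adds is a way to pass from one block to the next, so that many shallow searches replace one deep search.

\subsection{The release}

Let $\mathsf L_\sigma$ and $\mathsf H_\sigma$ be the laws on $\R^d$ with densities proportional to $e^{-\|z\|/\sigma}$ and $(1+\|z\|/\sigma)^{-d-1}$, and let $\mathsf D$ be the point mass at $\perp$. Fix $A\ge1$, depending only on $d$, such that $\mathsf L_\sigma\le(A/2)\mathsf H_\sigma$. Let $s_*=\lfloor d\kappa\rfloor+1$, and fix $\varepsilon'<\varepsilon$ close enough to $\varepsilon$ that $s_*\varepsilon'>d\log C$.

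Define weights by
$$w_0=\tau/2,\qquad w_{i+1}=\min\{e^{\varepsilon'}w_i,\ w_i+\varepsilon'/A,\ 1\},$$
and let $i_1$ be the first index with $w_i=1$. The weights grow geometrically until they reach a constant, and then arithmetically. Hence
\begin{equation}\label{eq:i1}
i_1\le\frac{\log(1/\tau)}{\varepsilon'}+K,\qquad w_i\le\tau e^{\varepsilon' i}\le Ke^{-\varepsilon'(i_1-i)}.
\end{equation}
Choose an index $i_2\ge i_1$, and put
$$t_i=\frac{(i-i_2)_+}{s_*},\qquad \pi_i=\frac12e^{-\varepsilon'(i-i_1)}C^{dt_i}.$$
The sequence $\pi_i$ decreases geometrically. Let $i_3$ be the first $i\ge i_2$ with $\pi_i\le\delta$. Choose blocks that cover $\{0,\dots,i_3\}$, such that every block starting after $i_2$ has length at least $s_*$. Let $J$ be the index of the block containing $i_2$, and set
$$\sigma_i=\frac{2(d+1)}{\varepsilon-\varepsilon'}\,C^{J+2+t_i}\,\eta.$$
The noise laws are
$$\nu_i=\begin{cases}
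(1-w_i)\mathsf L_{\sigma_0}+\frac{w_i}{2}(\mathsf H_{\sigma_0}+\mathsf D)&\text{if } 0\le i\le i_1,\\
\pi_i\mathsf H_{\sigma_i}+(1-\pi_i)\mathsf D&\text{if } i_1\le i\le i_3,\\
\mathsf D&\text{if } i=i_3+1.
\end{cases}$$
Finally, let $\Phi(x)$ be the least $i\le i_3$ with $x\in\cT_i$, or $i_3+1$ if there is none, and release
\begin{equation}\label{eq:mech}
\tilde\theta(x)=\hat\theta(x)+W,\qquad W\sim\nu_{\Phi(x)}.
\end{equation}

\begin{lemma}\label{lem:mech}
If $k\ge 2m$, the scheme \eqref{eq:mech} is $(\varepsilon,\delta)$-private and has inflation at most $KC^J\log(1/\tau)$ at level $\tau$.
\end{lemma}

Up to $i_2$, the scale of the noise is fixed, as in ordinary PTR. After $i_2$, it grows with the score, as in the smooth sensitivity method with polynomially decaying noise \cite{NRS,HT}. Only the blocks before $i_2$ affect the error. However, widening the noise uses up privacy budget, and we can only afford it in blocks longer than $d\kappa$. Blocks of a common length give the following result.

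\begin{theorem}\label{thm:upper}
Fix an integer $s\ge1$ and $\gamma>0$. If $k\ge K\log(1/\delta)$, then in both settings there is an $(\varepsilon,\delta)$-private scheme whose inflation at level $\tau$ satisfies
$$\Lambda\le\begin{cases}K\,\tau^{-(1+\gamma)\kappa/s}&\text{if } s>d\kappa,\\ K\,(\tau\delta)^{-(1+\gamma)\kappa/s}&\text{if } s\le d\kappa.\end{cases}$$
It makes at most $(KN\log(1/\delta))^{s-1}$ evaluations, chosen deterministically and nonadaptively. For $s=1$, it only evaluates its input.
\end{theorem}

Taking $s=s_*$ gives error $O(\eta)$ at any fixed confidence. For a real valued estimator in the breakdown setting, one evaluation suffices if $\varepsilon>\log2$. If $\varepsilon>(\log 2)/2$, a jackknife over $O(N\log(1/\delta))$ groups suffices.

\section{Optimality}

\subsection{Lower bounds}

Both regimes of Theorem~\ref{thm:upper} are unavoidable.

\begin{theorem}\label{thm:lower}
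In either setting, consider an $(\varepsilon,\delta)$-private scheme with inflation $\Lambda$ at level $\tau$, and an integer $1\le s\le n$. Assume that its cost is at most $\delta N^s$, or that $s=1$ and it only evaluates its input. Then
$$\Lambda\ge c\,\tau^{-\kappa/s}.$$
If in addition $s<d\kappa$, then
$$\Lambda\ge c\,(\tau\delta)^{-\kappa/s}.$$
The constant $c$ depends only on $\varepsilon,C,d$. The bounds hold even if the scheme is only required to work for permutation invariant estimators.
\end{theorem}

With $s=1$, Theorems \ref{thm:upper} and \ref{thm:lower} give the exact exponents for the information used in \cite{AB}, including the jump at $\varepsilon=d\log2$. Larger values of $s$ show what light tails would cost. Take $\tau=\delta$ small and $n\ge\log(1/\delta)$. An inflation polynomial in $\log(1/\delta)$ then requires a cost larger than $\delta N^s$, with $s$ of order $\log(1/\delta)/\log\log(1/\delta)$.

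The proof hides $s$ altered records at random positions, as do the lower bounds of \cite{LRSS,SS}. In our setting the certificate limits how far these records can move the estimator. We therefore repeat the step, passing each time to a new estimator whose oscillation is $C$ times larger. One step changes probabilities by a factor of at most $e^{s\varepsilon}$ and multiplies the number of plausible locations by $C^d$. The transition occurs where these two factors are equal.

\subsection{The exact exponent}

The costs in Theorems \ref{thm:upper} and \ref{thm:lower} do not match in general. The reason is that a scheme can gain by making deep searches with small probability. The next theorem accounts for this exactly. For $q>0$ and $z\ge0$, let
$$I_q(z)=\int_q^{q+z}\frac{du}{\lceil u\rceil}.$$

\begin{theorem}\label{thm:exact}
Fix $q>0$, $a>0$ and $b\in[0,a]$, and assume that $d\kappa$ is not an integer. Let $N=n/k\to\infty$ with $k/\log N\to\infty$, and let $\delta=N^{-a}/4$ and $\tau=N^{-b}/4$. In either setting, let $\Lambda^*$ be the infimum of the inflations at level $\tau$ of $(\varepsilon,\delta)$-private schemes of cost at most $N^q$. Then
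$$\frac{\log\Lambda^*}{\log N}\longrightarrow\kappa\big(I_q(b)+I_q(a_*)\big),\qquad\text{where } a_*=\min\big\{a,\ (\lfloor d\kappa\rfloor-q)_+\big\}.$$
\end{theorem}

The first term is the price of high confidence. It is positive for every $q$ as soon as $b>0$. The second term is present even at fixed confidence, and it vanishes exactly when $q\ge\lfloor d\kappa\rfloor$. Thus the exponent in the cost of Theorem~\ref{thm:upper} with $s=s_*$ cannot be lowered. Since $I_q$ grows logarithmically, while the exponents of Theorem~\ref{thm:upper} are linear in $a$ and $b$, randomizing the depth of the search can help considerably.

\section{Conclusion}

The threshold breakdown point determines the oscillation of an estimator up to a factor $2$. We have shown that a generic private mechanism pays this factor repeatedly, and we have computed how often it does so for each polynomial budget of evaluations. At fixed confidence, a constant factor certificate is enough for an accurate release at polynomial cost. Light tails at polynomial cost require more, such as the exact oscillation or a relaxation that is itself stable.

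Our lower bounds concern mechanisms that must work for all estimators. They do not preclude better procedures for a particular one. We have not settled the critical case where $d\kappa$ is an integer, nor the dependence of the constants on $d$ and $\varepsilon$.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:counter}}

The median in \cite{AB} is $x_{(\ell)}$ with $\ell=\lfloor n/2\rfloor$. Let $x$ have $\ell-1$ entries equal to $-2\eta/3$, one equal to $0$, and $n-\ell$ equal to $2\eta/3$. Its median is $0$. Moving the median out of $[-\eta,\eta]$ takes at least $\ell$ changes, so $\hat A_\eta(x)\ge\ell$. The probability of $\perp$ at $x$ therefore tends to $0$ as $n\to\infty$.

Let $x'$ be obtained by replacing the entry $0$ with $2\eta/3$. Its median is $2\eta/3$, and changing the sign of that entry moves the median by $4\eta/3$. Hence $\hat A_\eta(x')=1$, and the probability of $\perp$ at $x'$ is $\PP[a_\delta Z_1\le b_\delta]\ge1/2$. For large $n$, the event $\{\perp\}$ violates the definition of privacy.

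\subsection{Proof of Lemma \ref{lem:test}}

Note that $k_j\ge gs_j$ and $k_j-k_{j+1}=g(s_j+s_{j+1})$.

If $\hat A_\eta(x)>k$ and $|S|<s_0$, then $\BH(x^S,k_0)\subseteq\BH(x,k)$. Hence $\rho(x^S,k_0)\le\osc(x,k)\le2\eta$. This proves the first claim, with $T=\emptyset$.

For the second, write $i=m_j+t$ and let $T$ be as in \eqref{eq:test}. Taking $S=T$ gives
\begin{equation}\label{eq:osc}
\osc(x^T,k_j)\le C\eta_j=\eta_{j+1}.
\end{equation}
Both $x$ and $x'$ are within distance $gs_j\le k_j$ of $x^T$, so $\|\hat\theta(x)-\hat\theta(x')\|\le C\eta_j$.

If $t+1<s_j$, add to $T$ the group in which $x$ and $x'$ differ, if any. For every $S$ containing the enlarged set, we have $x'^S=x^S$, so $x'\in\cT_{i+1}$. If $t+1=s_j$, then $i+1$ starts block $j+1$. For every $S$ with $|S|<s_{j+1}$, we have $\dist(x'^S,x^T)\le g(s_j+s_{j+1})$, and hence $\BH(x'^S,k_{j+1})\subseteq\BH(x^T,k_j)$. By \eqref{eq:osc}, $\rho(x'^S,k_{j+1})\le\eta_{j+1}$. Thus $x'\in\cT_{i+1}$, with the empty set in the role of $T$.

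Finally, $g\ge k/(4m)$, so the number of sets $S$ with $|S|\le s_j-1$ is at most $(\lceil n/g\rceil+1)^{s_j-1}\le(6mN)^{s_j-1}$.

\subsection{Proof of Lemma \ref{lem:mech}}

We first show that, as measures,
\begin{equation}\label{eq:close}
e^{-\varepsilon'}\nu_i\le\nu_{i+1}\le e^{\varepsilon'}\nu_i\qquad\text{for } 0\le i<i_3.
\end{equation}
Let $i<i_1$. Then $\nu_{i+1}\le(w_{i+1}/w_i)\nu_i\le e^{\varepsilon'}\nu_i$. The choice of $A$ gives $\mathsf L_{\sigma_0}\le A\nu_{i+1}$, so
$$\nu_i\le\nu_{i+1}+(w_{i+1}-w_i)\mathsf L_{\sigma_0}\le(1+\varepsilon')\nu_{i+1}.$$
Now let $i\ge i_1$ and $\lambda=\sigma_{i+1}/\sigma_i\in\{1,C^{1/s_*}\}$. Then $\lambda\le e^{\varepsilon'}$ and $\pi_{i+1}/\pi_i=e^{-\varepsilon'}\lambda^d\le1$. The formula for the density gives $\lambda^{-d}\mathsf H_{\sigma_i}\le\mathsf H_{\sigma_{i+1}}\le\lambda\mathsf H_{\sigma_i}$, which proves \eqref{eq:close} on $\R^d$. At $\perp$, we use $\pi_i\le1/2$ to get
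$$1\le\frac{1-\pi_{i+1}}{1-\pi_i}\le1+(1-e^{-\varepsilon'})\le e^{\varepsilon'}.$$

Let $x,x'$ be neighbors. By Lemma~\ref{lem:test}, $|\Phi(x)-\Phi(x')|\le1$. If one of the scores is $i_3+1$, then one output is always $\perp$ and the other differs from $\perp$ with probability at most $\pi_{i_3}\le\delta$. The privacy inequality then holds in both directions.

Otherwise, let $i=\Phi(x)$ lie in block $j$. Blocks starting after $i_2$ have length at least $s_*$, so $j\le J+1+t_i$. Lemma~\ref{lem:test} gives
$$\|\hat\theta(x)-\hat\theta(x')\|\le2C^{J+2+t_i}\eta=\frac{(\varepsilon-\varepsilon')\sigma_i}{d+1}.$$
The logarithm of the density of $\nu_i$ on $\R^d$ is $(d+1)/\sigma_i$-Lipschitz, because this holds for each component of the mixture. Moving the center from $\hat\theta(x)$ to $\hat\theta(x')$ thus changes probabilities by a factor of at most $e^{\varepsilon-\varepsilon'}$. By \eqref{eq:close}, replacing $\nu_{\Phi(x)}$ with $\nu_{\Phi(x')}$ changes them by a factor of at most $e^{\varepsilon'}$. This proves privacy.

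If $\hat A_\eta(x)>k$, then $\Phi(x)=0$, and the noise is drawn from $\mathsf L_{\sigma_0}$ with probability $1-\tau/2$. Under that law, $\|W\|/\sigma_0$ has a Gamma distribution with shape $d$, so it exceeds $t$ with probability at most $2^de^{-t/2}$. Taking $t=2\log(2^{d+1}/\tau)$ completes the proof.

\subsection{Proof of Theorem \ref{thm:upper}}

Choose $\varepsilon'$ so that also $\varepsilon/\varepsilon'\le1+\gamma/2$, and give all blocks length $s$. If $s>d\kappa$, then $s\ge s_*$ and we take $i_2=i_1$. Otherwise, we take $i_2=i_1+\lceil\log(1/\delta)/\varepsilon'\rceil$, so that $i_3=i_2$ and no block starts after $i_2$.

In both cases $J\le i_2/s$ and $m\le i_3+s\le K\log(1/\delta)$. The bounds on $\Lambda$ follow from \eqref{eq:i1} and Lemma~\ref{lem:mech}, since $\log(1/\tau)\le K\tau^{-\gamma\kappa/(2s)}$. All the tests use the same data sets $x^S$ with $|S|\le s-1$, which include $x$. These were counted in the proof of Lemma~\ref{lem:test}.

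\subsection{Proof of Theorem \ref{thm:lower}}

The next two lemmas apply to any $(\varepsilon,\delta)$-private scheme of cost $Q$ with inflation $\Lambda$ at level $\tau$. Put
$$\zeta_s=QN^{-s}+\delta/\varepsilon,$$
where the first term is omitted if the scheme only evaluates its input. Let $r_j=C^j\eta$, and fix a unit vector $\mathbf e$.

A \emph{state} is a pair $(v,j)$ with $v\in\R^d$ and $j\ge0$ an integer. A \emph{move} goes from $(v,j)$ to $(v',j+1)$, where $\|v'-v\|\le r_j$. In the breakdown setting we require $\|v'-v\|=r_j$.

To each state we attach a simulated run of the scheme. Its input $X$ has independent uniform entries in $[0,1]$. Let $\mis(y)$ be the number of indices $i$ such that $X_i$ does not occur among the entries of $y$. An evaluation at $y$ is answered as follows:
\begin{itemize}
\item the value is $v$ if $\mis(y)\le k$, and $(y_1+\dots+y_n)\mathbf e$ otherwise;
\item the certificate at radius $h$ is $2r_j/C$ if $\mis\le k$ on all of $\BH(y,h)$, and $\infty$ otherwise.
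\end{itemize}
Let $P_{v,j}$ be the law of the output, and let $E_v$ be the closed ball of radius $\Lambda\eta$ around $v$.

\begin{lemma}\label{lem:move}
The simulated runs terminate almost surely, and $P_{v,0}(E_v)\ge1-\tau$. If $P$ and $P'$ are the laws at the two ends of a move, in either order, then for every event $E$ and every $1\le s\le n$,
$$P(E)\le e^{s\varepsilon}\big(P'(E)+\zeta_s\big).$$
\end{lemma}

\begin{proof}
Consider a move from $(v,j)$ to $(v',j+1)$. Choose $\xi$ with $\|\xi\|=r_j$ such that $v'$ lies on the segment from $v$ to $v+\xi$. Draw $2n+2$ independent uniform numbers $X_1,\dots,X_n$, $X_1',\dots,X_n'$, $X^+$, $X^-$ in $[0,1]$. Let $\mis^*(y)$ count the indices $i$ such that neither $X_i$ nor $X_i'$ occurs in $y$. Define a permutation invariant estimator by the first applicable line of
$$\hat\theta(y)=\begin{cases}
(y_1+\dots+y_n)\mathbf e&\text{if } \mis^*(y)>k,\\
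v+\xi&\text{if } X^+\text{ occurs in } y,\\
v-\xi&\text{if } X^-\text{ occurs in } y,\\
v'&\text{if some } X_i'\text{ occurs in } y,\\
v&\text{otherwise.}\end{cases}$$

\emph{The certificate.} Let $y$ contain neither $X^+$ nor $X^-$, and let $h\ge1$. Suppose first that $\BH(y,h)$ contains some $y'$ with $\mis^*(y')>k$. Take a coordinate where $y'$ differs from $y$, or any coordinate if $y'=y$, and give it an arbitrarily large value. This stays in the ball and does not decrease $\mis^*$. Hence $\omega(y,h)=\osc(y,h)=\infty$, and we set $\rho(y,h)=\infty$.

Otherwise, the image of the ball lies in the segment $[v-\xi,v+\xi]$ and contains both endpoints, so $\osc(y,h)=2r_j$. We set $\rho(y,h)=2r_j$ if some $X_i'$ occurs in $y$, and $\rho(y,h)=2r_j/C$ if not. In the breakdown setting, $v'=v+\xi$ and these values are exactly $\omega(y,h)$. At all remaining $y$, let $\rho=\omega$ in the breakdown setting and $\rho=\osc$ in the certificate setting. The pair $(\hat\theta,\rho)$ is admissible.

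\emph{The run on $X$.} Couple the real run on $X$ and the simulated run at $(v,j)$ by using the same seed. The simulated run depends only on $X$ and the seed. Almost surely, its evaluations, of which there are at most countably many, avoid the other $n+2$ numbers. For such a $y$, we have $\mis^*(y)=\mis(y)$. The maxima of these two functions on $\BH(y,h)$ also agree, since both are attained by overwriting entries with the number $2$. The real and simulated answers are therefore equal, and by induction the runs coincide.

In particular, every simulated run terminates and makes at most $Q$ evaluations on average. For $j=0$, we have almost surely $\hat\theta(X)=v$ and $\omega(X,k)=\eta$. Thus $\hat A_\eta(X)>k$, and $P_{v,0}(E_v)\ge1-\tau$.

\emph{The run on an altered input.} Let $S$ be an independent, uniformly chosen set of $s$ positions. Let $Z_i=X_i'$ for $i\in S$ and $Z_i=X_i$ otherwise. Then $Z$ has independent uniform entries, and $Z$, $S$ and the $n+2$ unused numbers are independent. Couple the real run on $Z$ with the simulated run at $(v',j+1)$ on input $Z$, where $\mis$ now refers to $Z$.

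The simulated evaluations again avoid the unused numbers. Since $2r_{j+1}/C=2r_j$, the two answers at $y$ agree unless $\mis(y)\le k$ and every $Z_i$ with $i\in S$ is missing from $y$. The simulated run is independent of $S$. Given this run, the exception has probability at most $\binom ks/\binom ns\le N^{-s}$ for each evaluation. Hence the outputs differ with probability at most $QN^{-s}$. If only $y=Z$ is evaluated, they never differ.

Finally, condition on $S$ and the $2n+2$ numbers. The two real runs then use the same admissible pair, on inputs at distance at most $s$. Applying the privacy inequality $s$ times gives the factor $e^{s\varepsilon}$ and the additive term $\delta(e^{s\varepsilon}-1)/(e^\varepsilon-1)\le e^{s\varepsilon}\delta/\varepsilon$. Averaging and using the two couplings proves the inequality in both directions.
\end{proof}

Let $\phi_j$ be the supremum of $1-P_{v',j}(E_v)$ over all $v,v'$ such that $(v',j)$ can be reached from $(v,0)$ by moves. Lemma~\ref{lem:move} gives $\phi_0\le\tau$. Applied to the last move of a path, it also gives, for every $1\le s\le n$,
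\begin{equation}\label{eq:rec}
\phi_{j+1}\le e^{s\varepsilon}(\phi_j+\zeta_s),\qquad 1-\phi_j\le e^{s\varepsilon}(1-\phi_{j+1}+\zeta_s).
\end{equation}
Let $M$ be the least integer with $C^{M-1}>\Lambda$, so that $C^M\le C^2\Lambda$.

\begin{lemma}\label{lem:growth}
We have $\phi_M\ge1/2$. Moreover, $1-\phi_M\le K\zeta_s$ for every integer $1\le s\le n$ with $s<d\kappa$.
\end{lemma}

\begin{proof}
The state $(0,M)$ can be reached from both $(v,0)$ and $(-v,0)$, where $v=(r_0+\dots+r_{M-1})\mathbf e$. As $\|v\|>\Lambda\eta$, the balls $E_v$ and $E_{-v}$ are disjoint. This proves the first claim.

For the second, let $R_j=Cr_j/(C-1)$. Let $B_{v,j}$ be the closed ball of radius $R_j$ around $v$, and put $\mu_j=\inf_vP_{v,j}(B_{v,j})$. Since $R_M\ge\Lambda\eta+r_0+\dots+r_{M-1}$, we have $\mu_M\ge1-\phi_M$. Since $R_{j+1}\ge R_j+r_j$, the balls increase along moves.

Fix $h\ge2$ and a state $(v,j+h)$. Let $V$ be the set of all $z$ such that this state can be reached from $(z,j)$. We claim that $V$ contains at least $cC^{dh}$ points at mutual distances greater than $2R_j$, with $c$ independent of $h$ and $j$. There are three cases.
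\begin{itemize}
\item In the certificate setting, $V$ contains a ball of radius $r_{j+h-1}$, and we compare volumes.
\item In the breakdown setting with $d=1$, $V$ consists of the points $v+lr_j\mathbf e$ with $l$ odd and $|l|<2^h$. We keep every third point.
\item In the breakdown setting with $d\ge2$, put $r=r_{j+h-2}$. If $r\le\|z\|\le3r$, the function $\xi\mapsto\|z-\xi\|$ takes the values $\|z\|\pm r$ on the connected sphere $\|\xi\|=r$, so it takes the value $2r$. The last two moves can therefore produce any displacement in this annulus. Thus $V$ contains a translate of the annulus, and we again compare volumes.
\end{itemize}
The balls $B_{z,j}$ around the selected points are disjoint and lie in $B_{v,j+h}$. By $h$ applications of Lemma~\ref{lem:move}, each has probability at least $e^{-hs\varepsilon}\mu_j-h\zeta_s$ under $P_{v,j+h}$. Therefore
$$\mu_{j+h}\ge cC^{dh}\big(e^{-hs\varepsilon}\mu_j-h\zeta_s\big).$$
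Since $s\varepsilon<d\log C$, we can fix $h$ such that $cC^{dh}e^{-hs\varepsilon}\ge4$. If $\mu_j>2he^{hs\varepsilon}\zeta_s$, the last display gives $\mu_{j+h}\ge2\mu_j$. Iterating would produce probabilities greater than one. Hence $\mu_M\le2he^{hs\varepsilon}\zeta_s$.
\end{proof}

We can now prove the theorem. Under its assumptions, the number $\beta=\zeta_s/(1-e^{-s\varepsilon})$ satisfies $\beta\le K\delta\le K\tau$, with $K$ independent of $s$. The inequalities \eqref{eq:rec} can be written as
$$\phi_{j+1}+\beta\le e^{s\varepsilon}(\phi_j+\beta),\qquad 1-\phi_j+\beta\le e^{s\varepsilon}(1-\phi_{j+1}+\beta).$$
Let $j_0$ be the first index with $\phi_{j_0}\ge1/2$, so that $1\le j_0\le M$. Iterating the first inequality gives $1/2\le K\tau e^{j_0s\varepsilon}$. Since $e^{Ms\varepsilon}\le(C^2\Lambda)^{s/\kappa}$, the first bound follows.

If $s<d\kappa$, we iterate the second inequality from $j_0-1$ to $M$ and use Lemma~\ref{lem:growth}. This gives $1/2\le K\delta e^{(M-j_0+1)s\varepsilon}$. Multiplying the two estimates yields $1\le K\tau\delta\,(C^3\Lambda)^{s/\kappa}$, which is the second bound. Only finitely many $s$ satisfy $s<d\kappa$, so its constant can also be taken independent of $s$.

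\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Lower bound.} Take a scheme of cost at most $N^q$, and keep the notation $\phi_j$, $M$, $j_0$. Fix $\gamma\in(0,a)$, with $\gamma<a_*$ if $a_*>0$. For $0\le u\le a-\gamma$, put $s(u)=\lceil q+\gamma+u\rceil$. For large $N$, we have $s(u)\le n$ and $\zeta_{s(u)}\le KN^{-u-\gamma}$. Hence \eqref{eq:rec} gives, uniformly in $u$, in $j$ and in the scheme,
\begin{align}
\phi_j\le\tfrac14N^{-u}&\ \Longrightarrow\ \phi_{j+1}\le\tfrac14N^{-u}e^{s(u)\varepsilon+o(1)},\label{eq:down}\\
1-\phi_j\ge\tfrac14N^{-u}&\ \Longrightarrow\ 1-\phi_{j+1}\ge\tfrac14N^{-u}e^{-s(u)\varepsilon-o(1)}.\label{eq:up}
\end{align}
Each application shifts $u$ by $(s(u)\varepsilon+o(1))/\log N$. The function $s(u)$ is constant on each of finitely many intervals. Crossing $[0,z]$ in either direction therefore takes at least $(I_{q+\gamma}(z)-o(1))(\log N)/\varepsilon$ applications.

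Start \eqref{eq:down} at $j=0$ with $u=\min\{b,a-\gamma\}$. As long as $u\ge0$, we have $\phi_j\le1/4$. Thus
$$j_0\ge\frac{\log N}{\varepsilon}\big(I_{q+\gamma}(\min\{b,a-\gamma\})-o(1)\big).$$
If $a_*>0$, then $1\le\lfloor d\kappa\rfloor<d\kappa$, and Lemma~\ref{lem:growth} with $s=\lfloor d\kappa\rfloor$ gives $1-\phi_M\le KN^{-a_*}$. Start \eqref{eq:up} at $j=j_0-1$ with $u=0$. By the time $j=M$, the exponent $u$ must have passed $a_*-\gamma$. Thus
$$M-j_0+1\ge\frac{\log N}{\varepsilon}\big(I_{q+\gamma}(a_*-\gamma)-o(1)\big).$$
If $a_*=0$, we simply use $M\ge j_0$. Since $\log\Lambda\ge(M-2)\log C$, letting $N\to\infty$ and then $\gamma\to0$ proves the lower bound.

\emph{Upper bound.} We first sample \eqref{eq:mech} without computing $\Phi(x)$ in full. By Lemma~\ref{lem:test}, the sets $\cT_i$ increase with $i$. Draw independent uniform variables $U,U'$ in $(0,1)$.
\begin{enumerate}
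\item If $U>w_0$, find the $i<i_1$ with $w_i<U\le w_{i+1}$, and test whether $x\in\cT_i$. If so, release $\hat\theta(x)$ with noise $\mathsf L_{\sigma_0}$ and stop.
\item Otherwise, test whether $x\in\cT_i$ for $i=i_1,i_1+1,\dots,i_3$ in turn, as long as $U'\le\pi_i$. At the first success, release $\hat\theta(x)$ with noise $\mathsf H_{\sigma_i}$. If there is no success, output $\perp$.
\end{enumerate}
The first step releases with probability $1-w_{\min\{\Phi(x),i_1\}}$. If the second step is reached, it releases with probability $\pi_i$ at $i=\max\{\Phi(x),i_1\}$, provided that $i\le i_3$. The output therefore has the law \eqref{eq:mech}. The test $\cT_i$ is run with probability at most $w_{i+1}$ if $i<i_1$, and at most $\pi_i$ if $i\ge i_1$.

Fix $\gamma\in(0,q)$, and put
$$a_\gamma=\min\{a,(\lfloor d\kappa\rfloor-q+\gamma)_+\},\qquad i_2=i_1+\Big\lceil\frac{a_\gamma\log N}{\varepsilon'}\Big\rceil,$$
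$$u_i=\frac{\varepsilon'\,|\min\{i,i_2\}-i_1|}{\log N}.$$
By \eqref{eq:i1} and the definition of $\pi_i$, the test $\cT_i$ is run with probability at most $KN^{-u_i}$.

Build the blocks from left to right until $i_3$ is covered. A block starting at $i\le i_2$ gets length $\lceil q-\gamma+u_i\rceil$, and any later block gets length $s_*$. If $a_\gamma=a$, then $\pi_{i_2}\le2\delta$. In this case we enlarge $i_2$ by $\lceil(\log2)/\varepsilon'\rceil$ before defining $u_i$ and the blocks, so that $i_3=i_2$ and there are no later blocks. If $a_\gamma<a$, then $s_*-1\le q-\gamma+u_{i_2}$.

The block lengths are bounded and $m=O(\log N)$, so $k\ge2m$ for large $N$. Within a block, $u_i$ varies by $O(1/\log N)$. Hence the length $s$ of the block containing $i$ always satisfies $s-1\le q-\gamma+u_i+O(1/\log N)$. By Lemma~\ref{lem:test}, each test contributes at most
$$KN^{-u_i}(6mN)^{s-1}\le N^{q-\gamma}(\log N)^{O(1)}$$
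to the expected number of evaluations. There are $O(\log N)$ tests, and one more evaluation gives $\hat\theta(x)$. The cost is thus at most $N^q$ for large $N$.

It remains to count the blocks. For all but a bounded number of indices $i\le i_2$, the block containing $i$ has length $\lceil q-\gamma+u_i\rceil$. The sequence $u_i$ decreases from at most $b+o(1)$ to $0$ and then increases to $a_\gamma+o(1)$, in steps of $\varepsilon'/\log N$. Therefore
$$J\le\sum_{i=0}^{i_2}\frac1{\lceil q-\gamma+u_i\rceil}+K\le\frac{\log N}{\varepsilon'}\big(I_{q-\gamma}(b)+I_{q-\gamma}(a_\gamma)+o(1)\big).$$
Lemma~\ref{lem:mech} gives $\log\Lambda^*\le J\log C+o(\log N)$. Letting $N\to\infty$, and then $\gamma\to0$ and $\varepsilon'\to\varepsilon$, completes the proof.

\end{document}
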